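\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\dd}{\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{On the Largest Order of a Mixed Fractional Erlang Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The mixed time-changed Erlang queue is governed by two Caputo derivatives of orders less than one. We ask how large the orders can be. We allow a positive combination of $m\geq2$ derivatives, with vanishing initial derivatives, and require that the system govern a semi-Markov process. The highest order is then less than $2m-1$, and every smaller value occurs for suitable lower orders and coefficients. When the traffic intensity differs from one, the same bound follows from the existence of a probability solution started at the empty state. We also give a necessary and sufficient condition for the process to exist at all sufficiently small rates. For two derivatives it yields the exact region of orders, which is bounded by the positivity curve of the Mittag-Leffler function. In particular, if the lower order is $1$, then the higher order can be any number in $[2,3)$ and no other. The queues of order greater than one are not independent time changes of the Erlang queue.
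\end{abstract}
\maketitle

\section{Introduction}
Consider a single server with Poisson arrivals of rate $\lambda>0$, where each customer needs $k$ exponential phases of service of rate $k\mu>0$. The number of unfinished phases in this Erlang queue is a Markov chain on $\mathbb{N}_0=\{0,1,2,\dots\}$. We write $\theta=\lambda+k\mu$ for the total rate. The non-zero entries of the generator $Q$ are
\[
Q_{0,0}=-\lambda,\qquad Q_{n,n+k}=\lambda\ \ (n\geq0),\qquad Q_{n,n-1}=k\mu,\ \ Q_{n,n}=-\theta\ \ (n\geq1).
\]
The fractional versions of this queue are governed by systems of the form
\begin{equation}\label{system}
\sum_{j=1}^{m}c_j\frac{\dd^{\alpha_j}}{\dd t^{\alpha_j}}\,p(t)=p(t)Q,\qquad \alpha_1>\dots>\alpha_m>0,\quad c_1,\dots,c_m>0,
\end{equation}
where $p(t)=(p_n(t))_{n\geq0}$ and the derivatives are of Caputo type. We call $\alpha_1$ the order of the system, and we call
\begin{equation}\label{symbol}
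\phi(z)=c_1z^{\alpha_1}+\dots+c_mz^{\alpha_m}
\end{equation}
its symbol.

For $m=1$ and $\alpha_1\leq1$, Cahoy {\it et al.} (2015) treated the case $k=1$ and Ascione {\it et al.} (2020) treated general $k$. Pote and Kataria (2025) introduced the mixed time-changed Erlang queue, which is the case $m=2$ with $0<\alpha_2<\alpha_1<1$. They found its state probabilities, its mean length, and the laws of its inter-arrival times, service times, sojourn times and busy period. The corresponding Poisson process is due to Beghin (2012). All these processes are obtained by running a Markov chain with the inverse of a subordinator whose Laplace exponent is $\phi$ (see Meerschaert and Toaldo (2019) for the general theory). This construction requires $\alpha_1\leq1$. However, the system \eqref{system} and the Laplace transforms computed by Pote and Kataria make sense for all orders. So it is natural to ask how far the orders can be raised before these formulas stop describing a queue.

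Less is known above order one. Cinque and Orsingher (2024) solved equations with several Caputo derivatives of arbitrary orders by means of pseudo-subordinators, whose kernels change sign. Beghin and Orsingher (2010) obtained true renewal processes from the symbols $(z^\nu+a)^m-a^m$, $0<\nu\leq1$. These have $m$ terms and order at most $m$, which is the highest order that we know of in the literature on fractional counting processes and queues. Our question is tied to the non-negativity of the inverse Laplace transform of $1/(\theta+\phi)$. For rational transforms this is a classical topic (see Lukacs and Sz\'asz (1954), Zemanian (1959)). The non-negativity of the two-parameter Mittag-Leffler function was studied by Pskhu (2005) and by Popov and Sedletskii (2013).

In this paper, we show that the exact limit for $m\geq2$ derivatives is $2m-1$. As in Beghin and Orsingher (2010), the initial derivatives of $p$ are taken to be zero. If \eqref{system} governs a semi-Markov process, then $\alpha_m\leq1$ and consecutive orders differ by less than $2$. Hence $\alpha_1<2m-1$. Conversely, for any $k$, $\lambda$, $\mu$, every $\alpha_1<2m-1$ occurs for suitable lower orders and coefficients. For the two-term system of Pote and Kataria, a process exists at some rates if and only if
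\[
\alpha_2<1\ \text{ and }\ \alpha_1<\Lambda(\alpha_2),\qquad\text{or}\qquad \alpha_2=1\ \text{ and }\ 2\leq\alpha_1<3.
\]
Here $\Lambda$ is the positivity threshold of the Mittag-Leffler function, and $\max\{\beta+1,3\beta\}<\Lambda(\beta)<\beta+2$ for $0<\beta<1$. For a fixed symbol of order greater than one, the process can exist only up to a finite total rate. The paper is organized as follows:

First, we collect the tools that we need on Laplace transforms of fractional polynomials and on the Mittag-Leffler function. Then, we reduce the existence of the queue to that of its sojourn time, and we characterize the symbols for which this time exists at small rates. We apply the criterion to two derivatives and then to $m$ derivatives. Finally, for $\lambda\neq\mu$, we derive the bound $2m-1$ from the state probabilities alone, without assuming that they come from a semi-Markov process.

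\section{Preliminaries}
Here, we fix the notation and record some auxiliary results. The Laplace transform of $g$ is denoted by $\tilde g$, and powers take their principal values.

\subsection{Fractional derivative}
The Caputo derivative of order $\alpha>0$ of a function $g$ has Laplace transform
\[
z^{\alpha}\tilde g(z)-\sum_{0\leq r<\alpha}z^{\alpha-r-1}g^{(r)}(0)
\]
(see Kilbas {\it et al.} (2006)). We impose $p^{(r)}(0)=0$ for the integers $1\leq r<\alpha_1$. Then \eqref{system} becomes
\begin{equation}\label{lsystem}
\tilde p(z)\big(\phi(z)I-Q\big)=\frac{\phi(z)}{z}\,p(0),\qquad z>0.
\end{equation}
By a probability solution of \eqref{system} we mean a measurable family $\{p(t)\}_{t\geq0}$ of probability vectors that satisfies \eqref{lsystem}.

\subsection{Stable subordinators}
For $0<\nu<1$, let $h_\nu(y,\cdot)$ be the density of the $\nu$-stable subordinator at time $y>0$. Its Laplace transform is $e^{-yz^\nu}$, and $h_\nu$ is continuous and strictly positive on $(0,\infty)^2$.

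\begin{lemma}\label{subord}
Let $v\geq0$ be continuous on $(0,\infty)$ and not identically zero, with $\tilde v(z)<\infty$ for $z>0$. Let $0<\nu<1$ and $\varepsilon\geq0$. If $w$ is continuous on $(0,\infty)$ and $\tilde w(z)=z^{-\varepsilon}\tilde v(z^\nu)$, then $w(t)>0$ for all $t>0$.
\end{lemma}
\begin{proof}
The function $\int_0^\infty v(y)h_\nu(y,t)\,\dd y$ has Laplace transform $\tilde v(z^\nu)$. Restricting the integral to a compact interval on which $v>0$ gives a continuous, strictly positive minorant $v_0$. So $w$ is at least the Riemann--Liouville integral of order $\varepsilon$ of $v_0$. This holds almost everywhere, and hence everywhere by continuity.
\end{proof}

\subsection{Fractional polynomials}
We use Descartes' rule of signs for real exponents (see P\'olya and Szeg\H{o} (1976), Part V). It states that a non-zero finite sum $\sum d_ly^{\rho_l}$ with real coefficients and ordered exponents has at most as many positive zeros as there are sign changes in its sequence of non-zero coefficients.

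Now let $P(z)=\sum d_lz^{\rho_l}$ be a finite sum with $d_l>0$, $\rho_l\geq0$ and largest exponent $\rho>0$. We call $P$ \emph{regular} if it has no zero in $\{z\neq0:\re z\geq0\}$. The ratio $|P(z)|/P(|z|)$ tends to $1$ as $|z|\to0$ and as $|z|\to\infty$, uniformly in $|\arg z|\leq\pi$. By compactness, a regular $P$ has no zero in
\[
S_\omega=\{z\neq0:|\arg z|\leq\omega\}
\]
for some $\omega\in(\pi/2,\pi)$. For every such $\omega$ there is $b>0$ with
\begin{equation}\label{sector}
|P(z)|\geq bP(|z|),\qquad z\in S_\omega.
\end{equation}
Let $\mathcal C_r$ be the boundary of $S_\omega\cap\{|z|\geq r\}$, oriented from $\infty e^{-i\omega}$ to $\infty e^{i\omega}$, and put
\begin{equation}\label{inverse}
u_P(t)=\frac1{2\pi i}\int_{\mathcal C_r}\frac{e^{zt}}{P(z)}\,\dd z,\qquad t>0.
\end{equation}
This function is real and does not depend on $r$ or $\omega$. It is real analytic, since the integral converges locally uniformly for complex $t$ with $|\arg t|<\omega-\pi/2$. On taking $r=1/t$, we get
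\begin{equation}\label{normal}
U_P(t):=tP(1/t)u_P(t)=\frac1{2\pi i}\int_{\mathcal C_1}e^{\zeta}\,\frac{P(1/t)}{P(\zeta/t)}\,\dd\zeta.
\end{equation}
By \eqref{sector}, the integrand is bounded by $|e^\zeta|/b$. Hence $|u_P(t)|\leq Ct^{\rho-1}$, and Hankel's formula gives
\begin{equation}\label{atzero}
\lim_{t\to0}U_P(t)=\frac1{2\pi i}\int_{\mathcal C_1}e^\zeta\zeta^{-\rho}\,\dd\zeta=\frac1{\Gamma(\rho)}>0.
\end{equation}
Fubini's theorem and Cauchy's formula, applied with $r<z$, show that $\tilde u_P(z)=1/P(z)$ for all $z>0$.

\subsection{Mittag-Leffler function}
Let $E_{a,b}(x)=\sum_{n\geq0}x^n/\Gamma(an+b)$. For $0<\beta<\alpha$, the sum $P(z)=z^\alpha+z^\beta$ is regular exactly when $\alpha<\beta+2$. In that case $u_P$ equals (see Kilbas {\it et al.} (2006))
\[
w_{\alpha,\beta}(t)=t^{\alpha-1}E_{\alpha-\beta,\alpha}(-t^{\alpha-\beta}).
\]
We define
\[
\Lambda(\beta)=\sup\{\alpha\in(\beta,\beta+2):\ E_{\alpha-\beta,\alpha}(-x)>0\text{ for all }x>0\}.
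\]
Up to a change of parameters, the next lemma is essentially known from Pskhu (2005) and Popov and Sedletskii (2013). Sharper bounds for the threshold are collected in Wang (2024), Theorem 4.4. We include a proof because we need strict positivity.

\begin{lemma}\label{ML}
Let $0<\beta<\alpha<\beta+2$. Then $w_{\alpha,\beta}>0$ on $(0,\infty)$ if and only if $\alpha<\Lambda(\beta)$. Moreover, $\Lambda(\beta)=\beta+2$ for $\beta\geq1$, and
\[
\max\{\beta+1,3\beta\}<\Lambda(\beta)<\beta+2,\qquad 0<\beta<1.
\]
\end{lemma}
\begin{proof}
Let $\mathcal A$ be the set of $\alpha\in(\beta,\beta+2)$ with $w_{\alpha,\beta}>0$. It contains $\beta+1$, because $w_{\beta+1,\beta}$ is a fractional integral of $e^{-t}$. It also contains each $\alpha\in(\beta,\beta+2)$ with $\alpha\leq3\beta$. This follows from Lemma \ref{subord} with $v(t)=1-\cos t$, $\tilde v(z)=1/(z+z^3)$, $\nu=(\alpha-\beta)/2$ and $\varepsilon=\beta-\nu$. In particular, $\mathcal A=(\beta,\beta+2)$ if $\beta\geq1$.

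If $\alpha\in\mathcal A$ and $\beta<\alpha'<\alpha$, then $\alpha'\in\mathcal A$. Here we use Lemma \ref{subord} with $v=w_{\alpha,\beta}$, $\nu=(\alpha'-\beta)/(\alpha-\beta)$ and $\varepsilon=\beta(1-\nu)$.

For $P(z)=z^\alpha+z^\beta$ and $s=t^{\alpha-\beta}/(1+t^{\alpha-\beta})$, formula \eqref{normal} reads
\begin{equation}\label{W}
U_P(t)=W_{\alpha,\beta}(s):=\frac1{2\pi i}\int_{\mathcal C_1}\frac{e^\zeta\,\dd\zeta}{s\zeta^\beta+(1-s)\zeta^\alpha}.
\end{equation}
If $\omega(\alpha-\beta)<\pi$, the denominator has modulus at least $\cos(\omega(\alpha-\beta)/2)$. So $W_{\alpha,\beta}(s)$ is continuous in $(\alpha,s)\in(\beta,\beta+2)\times[0,1]$. Its values at $s=0$ and $s=1$ are $1/\Gamma(\alpha)$ and $1/\Gamma(\beta)$. Therefore $\mathcal A$ is open, and $\mathcal A=(\beta,\Lambda(\beta))$.

Finally, $\alpha\in\mathcal A$ implies $|P(x+i)|\geq P(x)$ for $x>0$, since $1/P$ is the Laplace transform of a positive function. If $\Lambda(\beta)=\beta+2$, this inequality extends to $\alpha=\beta+2$ by continuity. There its left side is $O(x)$ as $x\to0$, and its right side exceeds $x^\beta$. So $\beta\geq1$.
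\end{proof}

\section{Mixed Fractional Erlang Queue of Higher Order}
In this section, $\phi$ is a symbol of the form \eqref{symbol} with positive coefficients. By a semi-Markov process we mean a right-continuous jump process on $\mathbb N_0$, with finitely many jumps in bounded intervals, that has the following property. At time zero and at each jump, the conditional law of the next sojourn time and the next state, given the past, depends only on the present state. We say that \eqref{system} \emph{governs} the process if its state probabilities satisfy \eqref{lsystem} for every initial state.

Let $\Theta(\phi)$ be the set of $\theta>0$ for which $\theta/(\theta+\phi(z))$ is the Laplace transform of a probability law on $(0,\infty)$. We call $\phi$ \emph{admissible} if $\Theta(\phi)$ is not empty.

\begin{proposition}\label{equiv}
The system \eqref{system} governs a semi-Markov process if and only if $\lambda+k\mu\in\Theta(\phi)$. The process is then unique in law.
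\end{proposition}
\begin{proof}
Suppose that such a process exists, and let $\mathbf P(t)$ be its matrix of transition probabilities. Let $S$ be the first sojourn time, and put
\[
K_{ij}(z)=\mathbb E_i\big(e^{-zS};\text{ the next state is }j\big),\qquad h_i=\sum_jK_{ij}.
\]
Then $K_{ii}=0$. Conditioning on the first jump gives $\tilde{\mathbf P}=z^{-1}\operatorname{diag}(1-h_i)+K\tilde{\mathbf P}$. We multiply on the right by $\phi I-Q$, whose columns have finitely many non-zero entries, and use \eqref{lsystem}. This gives
\[
\phi I=\operatorname{diag}(1-h_i)(\phi I-Q)+\phi K.
\]
The diagonal entries yield $h_i=-Q_{ii}/(\phi-Q_{ii})$, and the others yield $K_{ij}=Q_{ij}/(\phi-Q_{ii})$. So the law of the process is determined. Also $h_1=\theta/(\theta+\phi)$, and therefore $\theta\in\Theta(\phi)$.

Conversely, let $J_1,J_2,\dots$ be independent, each with Laplace transform $\tilde f=\theta/(\theta+\phi)$. Mark each epoch $J_1+\dots+J_n$ independently, as an arrival with probability $\lambda/\theta$ and as a service otherwise. An arrival adds $k$ phases. A service removes one phase if the system is not empty. The number of phases is a semi-Markov process, and
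\[
\tilde{\mathbf P}(z)=\frac{1-\tilde f(z)}{z}\sum_{n=0}^\infty\tilde f(z)^n(I+Q/\theta)^n.
\]
Since $I-\tilde f\,(I+Q/\theta)=(\phi I-Q)/(\theta+\phi)$ and $1-\tilde f=\phi/(\theta+\phi)$, equation \eqref{lsystem} follows.
\end{proof}

\begin{remark}
For $\phi(z)=z$, this construction gives the Erlang queue, whose state probabilities we denote by $p^{E}_n(t)$. In general, $\tilde p_n(z)=z^{-1}\phi(z)\tilde p^E_n(\phi(z))$. The marks are independent of the $J_n$, and $n$ steps take a time with Laplace transform $(\theta/(\theta+\phi))^n$. Hence the inter-arrival times are independent and identically distributed with transform $\lambda/(\lambda+\phi)$. The same holds for the service times, with transform $(k\mu/(k\mu+\phi))^k$. The transform of the busy period is that of the Erlang queue evaluated at $\phi(z)$. Thus, these Laplace transforms, found by Pote and Kataria (2025) for $m=2$ and $\alpha_1<1$, remain valid whenever $\theta\in\Theta(\phi)$.
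\end{remark}

\subsection{Existence criterion}
The following result characterizes admissibility by conditions in which the rates do not appear.

\begin{theorem}\label{criterion}
The symbol $\phi$ is admissible if and only if the following three conditions hold:
\begin{itemize}
\item[(A)] $\alpha_m\leq1$, and the smallest non-integer order $\gamma$, if there is one, satisfies $\sin\pi\gamma>0$;
\item[(B)] $\phi$ is regular;
\item[(C)] $u_\phi(t)>0$ for all $t>0$.
\end{itemize}
In that case, $\Theta(\phi)$ contains all sufficiently small $\theta>0$.
\end{theorem}
\begin{proof}
\emph{Necessity.} Let $\theta\in\Theta(\phi)$ and $\tilde f=\theta/(\theta+\phi)$. The Laplace transform of a probability law is analytic in the open right half-plane and continuous on its closure. So the identity $(\theta+\phi)\tilde f=\theta$ extends to $\re z\geq0$, and $\theta+\phi$ is regular. Hence the law has the real analytic density $f=\theta u_{\theta+\phi}$, which is positive except at isolated points.

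Since the law has a density, $|\tilde f(z)|<1$ for $\re z\geq0$, $z\neq0$. This gives (B). Next, $\theta/\phi=\sum_{n\geq1}\tilde f^{\,n}$, so that $\theta u_\phi\geq f*f$ almost everywhere. The function $(f*f)(t)=2\int_0^{t/2}f(y)f(t-y)\,\dd y$ is continuous and strictly positive on $(0,\infty)$. This gives (C).

The function $1-\tilde f$ is concave and vanishes at $0$. So, for $0<z\leq1$,
\[
z(1-\tilde f(1))\leq1-\tilde f(z)\leq\phi(z)/\theta=O(z^{\alpha_m}),
\]
and $\alpha_m\leq1$. Suppose that $\gamma$ exists, let $c$ be its coefficient, and let $N=\lceil\gamma\rceil$. As $z\downarrow0$, the derivatives of $\phi$ of order less than $N$ stay bounded, while
\[
\phi^{(N)}(z)\sim c\gamma(\gamma-1)\cdots(\gamma-N+1)z^{\gamma-N}\to+\infty.
\]
Therefore $\tilde f^{(N)}=-\theta\phi^{(N)}/(\theta+\phi)^2+O(1)\to-\infty$. As $(-1)^N\tilde f^{(N)}\geq0$, the integer $N$ is odd, that is, $\sin\pi\gamma>0$. This gives (A).

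\emph{Sufficiency.} Assume (A), (B) and (C). We show that $1/(\theta+\phi)$ has a positive inverse transform for small $\theta$. The main point is to find a time after which it is positive for all small $\theta$ at once.

\emph{Step 1: the symbol near the origin.} Take $\omega$ and $b\leq1/2$ such that \eqref{sector} holds for $\phi$. We have $\phi(z)=c_mz^{\alpha_m}(1+o(1))$ as $z\to0$, and $\alpha_m\omega<\pi$. So there is $\delta>0$ such that, for $0<|z|\leq\delta$,
\begin{equation}\label{near}
|\phi(z)|\geq b\phi(|z|)\ \text{ if }|\arg z|\leq\pi,\qquad \phi(z)\notin(-\infty,0]\ \text{ if }|\arg z|\leq\omega.
\end{equation}
If $\phi$ is not a polynomial, we can decrease $\delta$ so that, for some $b_1>0$,
\begin{equation}\label{pick}
\im\phi(re^{i\psi})\geq b_1r^\gamma,\qquad 0<r\leq\delta,\quad\omega\leq\psi\leq\pi.
\end{equation}
Indeed, if $\alpha_m<1$, then $\gamma=\alpha_m$ and $\sin\gamma\psi$ has a positive minimum on $[\omega,\pi]$. If $\alpha_m=1$, we apply $|\sin n\psi|\leq n\sin\psi$ to the terms of integer order. For small $r$, uniformly in $\psi$, this gives
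\[
\im\phi(re^{i\psi})\geq\tfrac12c_mr\sin\psi+cr^\gamma(\sin\gamma\psi+o(1)).
\]
By (A), $\sin\gamma\psi$ has a positive minimum on some interval $[\psi_0,\pi]$ with $\omega<\psi_0<\pi$. On $[\omega,\psi_0]$ the first term dominates, because $\gamma>1$. This proves \eqref{pick}.

Put $\theta_0=b\phi(\delta)/2$ and let $0<\theta\leq\theta_0$. Then $|\theta+\phi|\geq\theta_0$ on the circle $|z|=\delta$ and on $S_\omega\cap\{|z|\geq\delta\}$. Together with \eqref{near}, this shows that $\theta+\phi$ has no zero in $S_\omega$. So $g_\theta=u_{\theta+\phi}$ is given by \eqref{inverse} with the same $\omega$.

\emph{Step 2: large times.} Let $\sigma=\delta|\cos\omega|$. We use the contour $\mathcal C_\delta$ and complete its arc to the full circle, run from $\arg z=-\pi$ to $\arg z=\pi$. On the two rays and on the two added arcs, $\re z\leq-|z||\cos\omega|\leq-\sigma$. Hence
\begin{equation}\label{circle}
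g_\theta(t)=\frac1{2\pi i}\int_{|z|=\delta}\frac{e^{zt}\,\dd z}{\theta+\phi(z)}+O(e^{-\sigma t}),\qquad t\geq1,
\end{equation}
uniformly in $0<\theta\leq\theta_0$.

Suppose that $\phi$ is not a polynomial. By \eqref{near}, \eqref{pick} and complex conjugation, $\theta+\phi$ has no zero in the slit disc or on the two sides of the slit. We collapse the circle onto the slit. The first term in \eqref{circle} becomes
\[
\frac1\pi\int_0^\delta e^{-xt}\,\frac{\im\phi(xe^{i\pi})}{|\theta+\phi(xe^{i\pi})|^2}\,\dd x
\geq\frac{b_1}{\pi(\theta_0+\phi(\delta))^2}\int_0^\delta e^{-xt}x^\gamma\,\dd x\geq b_2t^{-\gamma-1},
\]
where $b_2>0$ does not depend on $\theta$ or on $t\geq1$.

Suppose that $\phi$ is a polynomial. Then $\alpha_m=1$, and by \eqref{near} the only zero of $\phi$ in the disc is the simple zero at the origin. By Rouch\'e's theorem, $\theta+\phi$ has exactly one zero $z_\theta$ in the disc. It is real by symmetry, and $z_\theta\to0$ as $\theta\to0$ by \eqref{near}. For small $\theta$, the first term in \eqref{circle} is
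\[
e^{z_\theta t}/\phi'(z_\theta)\geq e^{-\sigma t/2}/(2c_m).
\]

In both cases, there are $T\geq1$ and $\theta_1\in(0,\theta_0]$ such that $g_\theta(t)>0$ for all $t\geq T$ and $0<\theta\leq\theta_1$.

\emph{Step 3: bounded times.} Let $\theta\leq\min\{\theta_1,b\phi(1/T)/2\}$ and $0<t\leq T$. On $\mathcal C_{1/t}$ we have $|\phi|\geq b\phi(1/t)\geq2\theta$, and so
\[
\Big|\frac1{\theta+\phi}-\frac1\phi\Big|\leq\frac{2\theta}{b^2\phi(1/t)^2}.
\]
It follows from \eqref{inverse} that
\[
|t\phi(1/t)g_\theta(t)-U_\phi(t)|\leq C\theta/\phi(1/T),
\]
where $C$ does not depend on $t$ or $\theta$. By (C) and \eqref{atzero}, $U_\phi$ has a positive infimum on $(0,T]$. Thus $g_\theta>0$ on $(0,T]$ for small $\theta$.

For such $\theta$, the function $\theta g_\theta$ is positive on $(0,\infty)$. Its Laplace transform $\theta/(\theta+\phi)$ tends to $1$ as $z\downarrow0$, so it is a probability density. This completes the proof.
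\end{proof}

The next result shows how the queues of order greater than one differ from the time-changed ones.

\begin{proposition}\label{notclock}
If $\alpha_1\leq1$, then $\Theta(\phi)=(0,\infty)$. If $\alpha_1>1$ and $\phi$ is admissible, then $\Theta(\phi)=(0,\theta^*]$ for some finite $\theta^*$. In the second case, let $\lambda+k\mu\leq\theta^*$ and let both queues start empty. Then, for every $t>0$, there is no probability measure $\varrho$ on $[0,\infty)$ such that $p_n(t)=\int p_n^E(y)\,\varrho(\dd y)$ for all $n$.
\end{proposition}
\begin{proof}
If $\alpha_1\leq1$, then $\phi$ is the Laplace exponent of a subordinator. Its value at an independent exponential time of rate $\theta$ has transform $\theta/(\theta+\phi)$.

In general, let $\theta\in\Theta(\phi)$ and $0<\theta'<\theta$. A geometric sum of the $J_n$ with success probability $\theta'/\theta$ has transform $\theta'/(\theta'+\phi)$, so $\theta'\in\Theta(\phi)$. By the continuity theorem, $\Theta(\phi)$ is closed in $(0,\infty)$. If it is unbounded, then $\phi$ is the limit, as $\theta\to\infty$, of the concave functions $\theta(1-\theta/(\theta+\phi))$. This forces $\alpha_1\leq1$.

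Now let $\alpha_1>1$ and suppose that $\varrho$ exists. The density of $J_1$ is positive almost everywhere, so $p_k(t)>0$. Hence $\varrho([y_0,y_1])>0$ for some $0<y_0<y_1$. The Erlang queue is in state $nk$ if it has had $n$ arrivals and no service marks. On the other hand, reaching this state takes at least $n$ steps. Using Markov's inequality with $z=n$, we get
\[
\varrho([y_0,y_1])\,e^{-\theta y_1}\frac{(\lambda y_0)^n}{n!}\leq p_{nk}(t)\leq\mathrm{Pr}(J_1+\dots+J_n\leq t)\leq\Big(\frac{e^t\theta}{c_1n^{\alpha_1}}\Big)^n.
\]
As $n!\leq n^n$ and $\alpha_1>1$, this fails for large $n$.
\end{proof}

\subsection{Two fractional derivatives}
Here, we determine all the pairs of orders for which the system of Pote and Kataria (2025) governs a semi-Markov queue at some rates.

\begin{theorem}\label{two}
Let $c_1,c_2>0$ and $0<\alpha_2<\alpha_1$. The symbol $c_1z^{\alpha_1}+c_2z^{\alpha_2}$ is admissible if and only if one of the following holds:
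\begin{itemize}
\item[(i)] $\alpha_2<1$ and $\alpha_1<\Lambda(\alpha_2)$;
\item[(ii)] $\alpha_2=1$ and $2\leq\alpha_1<3$.
\end{itemize}
For these orders, \eqref{system} governs a semi-Markov process whenever $\lambda+k\mu$ is sufficiently small. For all other orders it governs none, whatever $k$, $\lambda$ and $\mu$ are.
\end{theorem}
\begin{proof}
Condition (B) is equivalent to $\alpha_1<\alpha_2+2$. When it holds, $u_\phi(t)$ is a positive multiple of $w_{\alpha_1,\alpha_2}(\tau t)$, where $\tau^{\alpha_1-\alpha_2}=c_2/c_1$. So, by Lemma \ref{ML}, (B) and (C) together are equivalent to $\alpha_1<\Lambda(\alpha_2)$.

Condition (A) holds if $\alpha_2<1$ and fails if $\alpha_2>1$. If $\alpha_2=1$ and $\alpha_1<\Lambda(1)=3$, then it holds exactly when $\alpha_1\geq2$. The result now follows from Theorem \ref{criterion} and Proposition \ref{equiv}.
\end{proof}

\begin{remark}
The region contains the triangle $0<\alpha_2<\alpha_1<1$ of Pote and Kataria (2025) and the segment $\alpha_1=2\alpha_2\leq2$ of Beghin and Orsingher (2010). On the edge $\alpha_2=1$, lowering the order can destroy the queue. For example, $z^{5/2}+z$ is admissible and $z^{3/2}+z$ is not.
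\end{remark}

\subsection{Largest order for $m$ fractional derivatives}
We need two lemmas. The first limits the gaps between the orders. Its method, which bounds the change of argument along a ray by Descartes' rule, is classical in the study of polynomials with few terms (see, for example, Hayman (1972)).

\begin{lemma}\label{gaps}
If $\vartheta+\phi$ is regular for some $\vartheta>0$, then $\alpha_j-\alpha_{j+1}<2$ for $1\leq j\leq m-1$.
\end{lemma}
\begin{proof}
Put $P=\vartheta+\phi$, $c_{m+1}=\vartheta$ and $\alpha_{m+1}=0$. On the closed right half-plane, $P$ has a continuous argument that vanishes on $[0,\infty)$. Since $P(z)\sim c_1z^{\alpha_1}$ at infinity, $A(y)=\arg P(iy)$ satisfies $A(0)=0$ and $A(\infty)=\pi\alpha_1/2$.

Let $\beta=\alpha_{j+1}$, $s(x)=\sin(\pi(x-\beta)/2)$ and $Z=(\beta+2\mathbb Z)\cap(0,\alpha_1)$. Consider
\begin{equation}\label{H}
H(y)=|P(iy)|\sin\big(A(y)-\pi\beta/2\big)=\sum_{l=1}^{m+1}c_l\,s(\alpha_l)\,y^{\alpha_l}.
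\end{equation}
It is not identically zero, because $A$ is continuous and not constant. By the intermediate value theorem, it has at least $|Z|$ positive zeros. So the non-zero terms of the sequence $s(\alpha_l)$ have at least $|Z|$ sign changes.

To each sign change we attach the open interval between the two exponents involved. These intervals are disjoint, and each contains a zero of $s$, which is a point of $Z$. By counting, every point of $Z$ lies in one of the intervals, and no two points lie in the same one.

Let $\alpha_l$ be the right endpoint of the interval that contains $\beta$. Then $\alpha_l\geq\alpha_j$. We have $\alpha_l\neq\beta+2$ since $s(\alpha_l)\neq0$. If $\alpha_l>\beta+2$, the interval would contain two points of $Z$. Hence $\alpha_j\leq\alpha_l<\beta+2$.
\end{proof}

The second lemma raises the order at the cost of a single new term.

\begin{lemma}\label{add}
Let $\phi$ satisfy (B) and (C), and let $cz^\beta$ be its term of highest order. If $\beta<\alpha<\Lambda(\beta)$, then $\phi_\varepsilon(z)=\phi(z)+c\varepsilon^{\alpha-\beta}z^\alpha$ satisfies (B) and (C) for all sufficiently small $\varepsilon>0$.
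\end{lemma}
\begin{proof}
Put $a=\alpha-\beta<2$. Choose $\omega\in(\pi/2,\pi)$ such that $a\omega<\pi$ and $\phi$ has no zero in $S_\omega$. On $S_\omega$ we have $|1+(\varepsilon z)^a|\geq\cos(a\omega/2)(1+|\varepsilon z|^a)$, and
\[
1-\frac{\phi_\varepsilon(z)}{\phi(z)(1+(\varepsilon z)^a)}=\frac{(\varepsilon z)^a}{1+(\varepsilon z)^a}\cdot\frac{\phi(z)-cz^\beta}{\phi(z)}.
\]
Both factors on the right are bounded uniformly in $z$ and $\varepsilon$. The first tends to $0$ with $\varepsilon$, uniformly on bounded sets, and the second tends to $0$ as $|z|\to\infty$. So their product tends to $0$ uniformly on $S_\omega$. In particular, $\phi_\varepsilon$ is regular for small $\varepsilon$.

By \eqref{normal}, as $\varepsilon\to0$, we have uniformly in $t>0$ that
\begin{equation}\label{glue}
U_{\phi_\varepsilon}(t)=V\Big(t,\frac{t^a}{t^a+\varepsilon^a}\Big)+o(1),\qquad
V(t,s)=\frac1{2\pi i}\int_{\mathcal C_1}\frac{\phi(1/t)}{\phi(\zeta/t)}\,\frac{e^\zeta\,\dd\zeta}{s+(1-s)\zeta^a}.
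\end{equation}
The integrand is bounded by a constant times $|e^\zeta|$. The ratio $\phi(1/t)/\phi(\zeta/t)$ tends to $\zeta^{-\beta}$ as $t\to0$ and to $\zeta^{-\alpha_m}$ as $t\to\infty$, where $\alpha_m$ is the lowest order of $\phi$. So $V$ extends continuously to the compact set $[0,\infty]\times[0,1]$.

On the edge $s=1$, $V$ equals $U_\phi>0$, with the end values $1/\Gamma(\beta)$ and $1/\Gamma(\alpha_m)$. On the edge $t=0$, it equals the function $W_{\alpha,\beta}$ of \eqref{W}, which is positive by Lemma \ref{ML}. Hence there are $t_0>0$ and $s_0<1$ such that $V$ has a positive lower bound on $\{t\leq t_0\}\cup\{s\geq s_0\}$. For small $\varepsilon$, the whole curve $s=t^a/(t^a+\varepsilon^a)$ lies in this set. By \eqref{glue}, $U_{\phi_\varepsilon}>0$ on $(0,\infty)$.
\end{proof}

\begin{theorem}\label{main}
Let $m\geq2$, and let $k\geq1$ and $\lambda,\mu>0$ be arbitrary.
\begin{itemize}
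\item[(i)] If \eqref{system} governs a semi-Markov process, then (A) holds and $\alpha_j<\alpha_{j+1}+2$ for $1\leq j\leq m-1$. In particular, $\alpha_1<2m-1$.
\item[(ii)] Suppose that the orders satisfy (A) and that $\alpha_j<\Lambda(\alpha_{j+1})$ for $1\leq j\leq m-1$. Then there are positive coefficients with $c_1+\dots+c_m=1$ for which \eqref{system} governs a semi-Markov process.
\item[(iii)] The orders $\alpha_1$ of the $m$-term systems that govern a semi-Markov process form exactly the interval $(0,2m-1)$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) By Proposition \ref{equiv}, $\theta\in\Theta(\phi)$. Theorem \ref{criterion} gives (A), and its proof shows that $\theta+\phi$ is regular. By Lemma \ref{gaps}, all the gaps are less than $2$. So $\alpha_1<\alpha_m+2(m-1)\leq2m-1$.

(ii) The symbol $z^{\alpha_m}$ satisfies (B) and (C), since its reciprocal is the transform of $t^{\alpha_m-1}/\Gamma(\alpha_m)$. By Lemma \ref{add}, we can add terms of orders $\alpha_{m-1},\dots,\alpha_1$ in turn and keep (B) and (C). By Theorem \ref{criterion}, the resulting symbol $\phi_0$ is admissible. Take $\theta'\in\Theta(\phi_0)$ and put $\phi(z)=(\theta/\theta')\phi_0(\tau z)$, where $\tau>0$ is chosen so that $\phi(1)=1$. Then
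\[
\frac{\theta}{\theta+\phi(z)}=\frac{\theta'}{\theta'+\phi_0(\tau z)}.
\]
So $\theta\in\Theta(\phi)$, and Proposition \ref{equiv} applies.

(iii) For $0<\nu<1$, take the orders $\nu,3\nu,\dots,(2m-1)\nu$. They satisfy (A). They also satisfy $\alpha_j\leq3\alpha_{j+1}$ and $\alpha_j<\alpha_{j+1}+2$, so $\alpha_j<\Lambda(\alpha_{j+1})$ by Lemma \ref{ML}. By (ii), every order in $(0,2m-1)$ occurs. By (i), no other order does.
\end{proof}

\begin{remark}
There is an explicit family that approaches the bound. For $0<\nu<1$, let
\[
\phi(z)=z^\nu\prod_{l=1}^{m-1}(z^{2\nu}+l^2).
\]
It has $m$ terms and order $(2m-1)\nu$, and it satisfies (A) and (B). The Laplace transform of $(1-\cos t)^{m-1}$ is a positive multiple of $1/\big(z\prod_{l=1}^{m-1}(z^2+l^2)\big)$. So (C) follows from Lemma \ref{subord}, and $\phi$ is admissible.
\end{remark}

\begin{remark}
By Lemma \ref{ML}, the conditions in (i) and (ii) can differ only at a pair of consecutive orders with $\alpha_{j+1}<1<\alpha_j$. Thus, if one of the orders equals $1$, then suitable coefficients exist if and only if (A) holds and all gaps are less than $2$. This covers all the queues with finite mean sojourn times, because $\mathbb E(J_1)=\lim_{z\downarrow0}\phi(z)/(\theta z)$ is finite only if $\alpha_m=1$. We do not decide whether suitable coefficients exist when $m\geq3$, the conditions of (i) hold, and $\alpha_j\geq\Lambda(\alpha_{j+1})$ at such a pair.
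\end{remark}

\begin{remark}
Negative coefficients do not raise the bound. Let $m\geq2$, let the $c_j$ be non-zero real numbers, and suppose that $\theta/(\theta+\phi)$ is the transform of a probability law on $(0,\infty)$. Then $c_1>0$. As in the proof of Theorem \ref{criterion}, $\alpha_m\leq1$ and $\theta+\phi$ has no zero in $\re z\geq0$. Take $\vartheta=\theta$ and $\beta=\alpha_m$ in \eqref{H}. Then $H$ has at most $m$ non-zero terms, so $|Z|\leq m-1$ and $\alpha_1\leq\alpha_m+2(m-1)$. In the case of equality, $|Z|=m-1$ while $H$ has at most $m-1$ non-zero terms, which is impossible. Hence $\alpha_1<2m-1$.
\end{remark}

\subsection{State probabilities of the initially empty queue}
One might hope for higher orders by asking only that the solution started at the empty state be a probability distribution at each time. We show that this does not raise the bound when $\lambda\neq\mu$.

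\begin{theorem}\label{weak}
Let $m\geq2$ and $\lambda\neq\mu$. Suppose that \eqref{system}, with positive coefficients, has a probability solution with $p_0(0)=1$. Then $\alpha_m\leq1$ and $\alpha_j<\alpha_{j+1}+2$ for $1\leq j\leq m-1$. In particular, $\alpha_1<2m-1$.
\end{theorem}
\begin{proof}
Let $\kappa(x)=\lambda x^k+k\mu/x-\theta$. This function is strictly convex on $(0,\infty)$ and tends to infinity at both ends. Also, $\kappa(1)=0$ and $\kappa'(1)=k(\lambda-\mu)\neq0$. So $\kappa$ has two positive zeros $r<R$, one of which is $1$. Its minimum $-d$ is negative, and $\kappa'(R)>0$. For $s>0$, the equation $\kappa(x)=s$ has exactly one root $\xi(s)$ in $[1,\infty)$. This root satisfies $\xi(s)>R$, and $\xi(s)=R+O(s)$ as $s\downarrow0$.

Each component of \eqref{lsystem} extends analytically to $\re z>0$. Put $G(x,z)=z\sum_{n\geq0}\tilde p_n(z)x^n$. On multiplying the $n$th component by $zx^{n+1}$ and summing, we get
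\begin{equation}\label{pgf}
\big((\phi(z)+\theta)x-k\mu-\lambda x^{k+1}\big)G(x,z)=\phi(z)x+k\mu z\tilde p_0(z)(x-1)
\end{equation}
inside the disc of convergence. The first factor on the left equals $x(\phi(z)-\kappa(x))$.

For real $z>0$, $G(\cdot,z)$ is a probability generating function. By \eqref{pgf}, it is a rational function that vanishes at infinity, so its radius of convergence is finite. By Pringsheim's theorem, a power series with non-negative coefficients is singular at its radius of convergence. So this radius is a root of $\kappa(x)=\phi(z)$ in $[1,\infty)$, and
\begin{equation}\label{radius}
-\log\xi(\phi(z))=\limsup_{n\to\infty}\frac1n\log\tilde p_n(z).
\end{equation}
By H\"older's inequality, each $\log\tilde p_n$ is convex or identically $-\infty$. Hence the right side of \eqref{radius} is convex. Thus $\chi(z)=\log(\xi(\phi(z))/R)$ is concave and positive, with $\chi(0+)=0$. For $0<z\leq1$, we obtain
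\[
\chi(1)z\leq\chi(z)=O(\phi(z))=O(z^{\alpha_m}).
\]
So $\alpha_m\leq1$.

Now let $\re z>0$. Since $|\tilde p_n(z)|\leq\tilde p_n(\re z)$, the radius of convergence of $G(\cdot,z)$ exceeds $R$. Suppose that $\phi(z)\in(-d,0)$. Then $\kappa(x)=\phi(z)$ has two distinct roots in $(r,R)$. The right side of \eqref{pgf} has degree at most one in $x$ and vanishes at both roots, so it vanishes identically. At $x=1$ this gives $\phi(z)=0$, a contradiction. Therefore, for $0<\vartheta<d$, the function $\vartheta+\phi$ has no zero in $\re z>0$.

Finally, $\im\phi(iy)=\sum_jc_j\sin(\pi\alpha_j/2)y^{\alpha_j}$ has a non-zero last coefficient, as $0<\alpha_m\leq1$. By Descartes' rule it has finitely many positive zeros. So $\phi$ takes finitely many real values on the imaginary axis, and we can choose $\vartheta\in(0,d)$ such that $\vartheta+\phi$ is regular. Lemma \ref{gaps} completes the proof.
\end{proof}

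\begin{remark}
By Theorem \ref{main}(iii), the bound in Theorem \ref{weak} is sharp for every $k$ and all $\lambda\neq\mu$. The proof uses $d>0$ and $\kappa'(R)>0$, both of which fail for $\lambda=\mu$. At that load, we have proved the bound only for systems that govern a semi-Markov process.
\end{remark}

\end{document}
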